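# EVERY LAYER AT ITS OWN RATE: OPTIMAL CONVERGENCE UNDER LAYER-WISE GRADIENT COMPRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Layer-wise gradient compression assigns ratios $c_1\le\dots\le c_L$ to the layers of a model. In existing guarantees for distributed smooth non-convex training, the most compressed layers slow down all the others. We propose Ladder Error Feedback (LadderEF), which almost removes this interference. With $P$ nodes, smooth local objectives and $T$ rounds, it returns one point at which, for every $\ell$, the first $\ell$ layers have expected squared gradient norm
$$O\big(\sigma_\ell/\sqrt{PT}+c_\ell\log(4Pc_\ell/c_1)/T\big),$$
where $\sigma_\ell^2$ is the gradient variance in those layers. We need neither bounded gradients nor an assumption relating compression to averaging. More generally, we determine up to absolute constants how many rounds linear-span methods need to reach prescribed layer-wise accuracies. The lower bound shows that the factor $\log(c_\ell/c_1)$ is unavoidable for these methods, even with two nodes and exact gradients.

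## 1 INTRODUCTION

Data-parallel training of large models spends much of its time exchanging gradients. Sparsification, quantization and low-rank approximation reduce this traffic, and error feedback compensates for the bias they introduce (Seide et al., 2014; Karimireddy et al., 2019). Since layers differ in size and sensitivity, recent systems select a separate ratio for each of them (Alimohammadi et al., 2024; Anonymous, 2026).

The accompanying theory makes limited use of this freedom. The main theorem for GenComp (Anonymous, 2026, Theorem 4) treats error feedback on a $\beta$-smooth objective with initial gap $\Delta$. It assumes second-moment bounds $M_\ell$ on the layer gradients, and that compression nearly commutes with averaging over nodes. With the best constant learning rate, it bounds the squared gradient norm by
$$O\Bigg(\sqrt{\frac{\beta\Delta\sum_\ell M_\ell}{T}}+\Big(\frac{\beta\Delta}{T}\Big)^{2/3}\Big(\sum_\ell c_\ell^2M_\ell\Big)^{1/3}\Bigg).\tag{1}$$
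Near-optimal general-purpose methods replace the second term by $c_L\beta\Delta/T$, up to logarithms (Huang et al., 2022; He et al., 2023). In both cases, even an uncompressed layer is charged for the compression of other layers.

We ask whether all layers can converge at their own rates simultaneously. The obstacle is coupling: while a heavily compressed gradient is being transmitted, updates to the other layers make it stale.

We make three contributions. **1)** We give a method that uses the same compressors as GenComp and replaces $c_L$ by $c_\ell$ in the rate of layer $\ell$, up to a logarithm, for all layers at once. **2)** We prove a lower bound for span methods that matches its round complexity, including the logarithms. **3)** We derive bounds on the full gradient norm. With exact gradients and layer-wise smoothness constants $\beta_\ell$, they scale with $\max_\ell c_\ell\beta_\ell$ in place of $c_L\max_\ell\beta_\ell$, up to logarithms.

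## 2 RELATED WORK

**Error feedback with one ratio.** Stich (2020) analyzed distributed error feedback under bounded dissimilarity and obtained a compression term of order $T^{-2/3}$. Richtárik et al. (2021) introduced EF21, which compresses the difference from a stored estimate. Fatkhullin et al. (2023) added momentum to handle noise, and their best rate retains a term of order $T^{-3/4}$. Thomsen et al. (2026) gave tight analyses of error feedback and EF21 as fixed algorithms. Huang et al. (2022) and He et al. (2023) proved the lower bound $\Omega(\beta\Delta\sigma^2/(P\varepsilon^2)+c\beta\Delta/\varepsilon)$ for zero-respecting methods. Their method NEOLITHIC attains it up to logarithms by combining minibatches with repeated compression. For a layer-wise operator, these results apply with $c=c_L$.

**Layer-wise analyses.** Bound (1) sharpens that of Shi et al. (2020). Its commutation assumptions come from that work and from Alistarh et al. (2018). Gruntkowska et al. (2025) study EF21 under layer-wise non-Euclidean smoothness conditions. Closest to our question is Xin et al. (2023, Theorem 1), who analyze EF21 with layer-wise ratios and step sizes $\gamma_\ell$ for one node with exact gradients. Their step-size condition forces $\gamma_1\gamma_L\beta^2(c_L-1)^2\le1$. The product of their bounds for the first and last layers is therefore at least of order $(c_L-1)^2(\beta\Delta/T)^2$. With exact gradients, ours is of order $c_1c_L\log(4c_L/c_1)(\beta\Delta/T)^2$ for any number of nodes.

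**Techniques.** We borrow stored estimates from EF21 and repeated compression from NEOLITHIC. Growing a batch until the gradient is resolved appears in Byrd et al. (2012), and our comparison of estimates across scales resembles the method of Lepskii (1991). Vlaar & Leimkuhler (2022) update layers on different time scales. Our hard function adapts the chain of Carmon et al. (2021), split between nodes as in Arjevani & Shamir (2015) and Huang et al. (2022). Proposition B.5 is the argument of Arjevani et al. (2023).

## 3 PROBLEM SETUP AND LAYER-WISE STATIONARITY

We minimize $f=\frac1P\sum_{p=1}^Pf_p$ from a point $x_0$. A vector $v$ has layer blocks $v^{(1)},\dots,v^{(L)}$, and $\Pi_\ell$ projects onto the first $\ell$ blocks. In one *round*, each node $p$ may draw one stochastic gradient $G^p$ and send one compressed vector per layer. Broadcasts from the server are uncompressed.

**Definition 1** (Layer-wise contraction)**.** The operators $S^{(1)},\dots,S^{(L)}$ have ratios $1\le c_1\le\dots\le c_L$ if, conditionally on the past,
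$$\mathbb E\|v-S^{(\ell)}(v)\|^2\le(1-1/c_\ell)\|v\|^2\quad\text{for all }v\text{ and }\ell.$$

The ordering is only a relabeling of the layers. The operators may depend on the node, the round and the history. For an adaptive profile, $c_\ell$ is a bound on the ratios assigned to layer $\ell$.

**Assumption 2.** The function $f$ is $\beta$-smooth and $f(x_0)-\inf f\le\Delta$. For some $\zeta\ge0$ and all $x,y$,
$$\frac1P\sum_p\|\nabla f_p(x)-\nabla f_p(y)\|^2\le\beta^2\|x-y\|^2+\zeta^2,\qquad\frac1P\sum_p\|\nabla f_p(x_0)\|^2\le2\beta\Delta+\zeta^2.$$
Given the past, the stochastic gradients are unbiased and independent across nodes, and $\mathbb E\|\Pi_\ell(G^p(x)-\nabla f_p(x))\|^2\le\sigma_\ell^2$, where $\sigma_1\le\dots\le\sigma_L$.

We can take $\zeta=0$ if all $f_p$ equal $f$. We can also take $\zeta=0$ for arbitrarily different $\beta$-smooth $f_p$, with $\Delta=\frac1P\sum_p(f_p(x_0)-\inf f_p)$. If only $f$ is smooth, it suffices that $\frac1P\sum_p\|\nabla f_p-\nabla f\|^2\le\zeta^2/4$ everywhere. This last case includes bounded local gradients.

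Given targets $0<\varepsilon_1\le\dots\le\varepsilon_L$, we measure stationarity by
$$\mathcal N_\varepsilon(x)=\max_\ell\|\Pi_\ell\nabla f(x)\|^2/\varepsilon_\ell.$$
Equal targets give the usual criterion. The number of rounds will be governed by
$$T^*(\varepsilon)=\beta\Delta\max_\ell\frac{\tau_\ell}{\varepsilon_\ell},\qquad\tau_\ell=\frac{\sigma_\ell^2}{P\varepsilon_\ell}+c_\ell\log Q_\ell,\qquad Q_\ell=2+\frac{\varepsilon_\ell}{\varepsilon_1}+\frac{\sigma_\ell^2/c_\ell+\zeta^2}{\varepsilon_\ell}.\tag{2}$$

## 4 LADDER ERROR FEEDBACK

LadderEF holds the model fixed while it estimates more and more layers, spending four times longer at each stage. It moves when a gradient is large enough to pay for the time spent. Layers with tight targets can thus be updated often, and no estimate goes stale during transmission.

**Groups and time scales.** Call layer $\ell$ *active* if $\varepsilon_\ell\le\beta\Delta$. Put $E_j=4^j\varepsilon_1$. Group $j$ consists of the active layers with $E_j\le\varepsilon_\ell<4E_j$, and $v_{[j]}$ is the restriction of $v$ to this group. Groups may be empty, and $J$ denotes the last nonempty one. With $K=800$, set
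$$s_0=\Big\lceil\frac{4KE_0T^*(\varepsilon)}{\beta\Delta}\Big\rceil,\qquad s_j=4^js_0,\qquad\nu=\frac{\sqrt{E_0}}{\beta s_0},\qquad n=\Big\lceil\frac{\beta\Delta}{E_J}\Big\rceil.$$

**Algorithm 1** (One run with targets $\varepsilon$)**.** If no layer is active, return $x_0$. Otherwise set $x=y_0=\dots=y_J=x_0$ and $h^p=0$ for all $p$. Perform *sweeps* until $n$ records have been made, and return one of them uniformly at random. Each sweep starts at stage $k=0$. Stage $k$ has three steps.

1. *Sample.* For $s_k$ rounds, each node $p$ draws gradients at $x$. Let $a^p$ be their average.
2. *Transmit.* Set $b=\lceil2^{-k}\|x-y_k\|/\nu\rceil$, and then $y_k\leftarrow x$. For $s_k+b$ rounds, and for each layer $\ell$ in groups $0,\dots,k$, node $p$ sends $S^{(\ell)}(a^{p,(\ell)}-h^{p,(\ell)})$ and adds this message to $h^{p,(\ell)}$. The server then knows $g_k=\frac1P\sum_ph^p$.
3. *Decide.* Apply the first rule that fits. The first three end the sweep.
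   - *Abandon* if $8^{k-j}\|(g_k-g_{k-1})_{[j]}\|^2>E_k$ for some $j<k$.
   - *Move* if $\|(g_k)_{[k]}\|^2>E_k$, by setting $x\leftarrow x-\dfrac{\sqrt{E_k}}{\beta}\dfrac{(g_k)_{[k]}}{\|(g_k)_{[k]}\|}$.
   - *Record* $x$ if $k=J$.
   - Otherwise, continue to stage $k+1$.

The extra $b$ rounds absorb the drift of a group that has not been visited recently. The abandon rule detects errors made at earlier stages, which lets us avoid a union bound over groups or sweeps.

**Fixed round budget.** LadderEF executes independent runs $i=0,1,\dots$ with targets $4^i\varepsilon/70$. Run $i$ is stopped if it needs more than $8B4^{-i}$ rounds, where $B=425K\,T^*(\varepsilon/70)$. The output $\hat x$ is that of the first run to finish.

## 5 THEORETICAL GUARANTEES

**Convergence of all layers at once.** We state the results here and prove them in Appendices A and B.

**Theorem 3** (Layer-wise non-convex convergence)**.** *There is an absolute constant $C\ge1$ such that, under Definition 1 and Assumption 2, LadderEF uses at most $C\,T^*(\varepsilon)$ rounds and satisfies*
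$$\mathbb E\max_\ell\frac{\|\Pi_\ell\nabla f(\hat x)\|^2}{\varepsilon_\ell}\le1.$$

**Corollary 4** (Rates)**.** *For every $T\ge1$, the targets can be chosen so that LadderEF uses at most $T$ rounds and $\mathbb E\|\Pi_\ell\nabla f(\hat x)\|^2\le3Cr_\ell$ for all $\ell$, where*
$$r_\ell=\sigma_\ell\sqrt{\frac{\beta\Delta}{PT}}+\frac{\beta\Delta\,c_\ell\Lambda_\ell}{T},\qquad\Lambda_\ell=\log\Big(\frac{4Pc_\ell}{c_1}+\frac{\zeta^2T}{\beta\Delta}\Big).$$
*If $\sigma_L=0$, then $P$ may be replaced by $1$ in $\Lambda_\ell$.*

No ratio or variance of a layer after $\ell$ appears in $r_\ell$, and neither does the number of layers.

**Corollary 5** (Full gradient norm)**.** *Use the targets of Corollary 4 and put $r_0=0$.*

*(a) If $\|(\nabla f)^{(k)}\|^2\le M_k$ everywhere for each $k$, then, without knowledge of the $M_k$,*
$$\mathbb E\|\nabla f(\hat x)\|^2\le\min_{0\le\ell\le L}\Big\{3Cr_\ell+\sum_{k>\ell}M_k\Big\}.$$

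*(b) Suppose Assumption 2 holds with $\beta=1$ in the variables $\sqrt{\beta_\ell}\,x^{(\ell)}$. Run the method and compute $r_\ell$ in those variables. Then, in the original variables,*
$$\mathbb E\|\nabla f(\hat x)\|^2\le6C\big(1+\log_2(r_L/r_1)\big)\max_\ell\beta_\ell r_\ell.$$

To compare (a) with (1), consider identically distributed nodes whose averaged gradient obeys the moment bounds of (1) everywhere. Then we may take $\zeta=0$ and $\sigma_L^2=P\sum_kM_k$. Choosing $\ell=L$ *improves the compression term from order $T^{-2/3}$ to order $T^{-1}$*. Choosing the last $\ell$ with $c_\ell\le\bar c$ leaves a tail of at most $\sum_kc_k^2M_k/\bar c^2$. Optimizing over $\bar c$ shows that, even for small $T$, our bound is at most $O(\Lambda_L^{2/3})$ times (1).

For $\sigma_L=\zeta=0$, part (b) gives
$$O\Big(\frac{\Delta}{T}\max_\ell c_\ell\beta_\ell\cdot\log^2\frac{4c_L}{c_1}\Big),$$
whereas the single-ratio results give order $c_L\max_\ell\beta_\ell\,\Delta/T$. If $c_\ell$ is proportional to $1/\beta_\ell$, *a factor $c_L/c_1$ is replaced by a squared logarithm*.

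**A matching lower bound.** A layer-wise lower bound needs a restriction on the algorithm, since otherwise one layer's gradient could be encoded in another layer's real-valued messages.

**Definition 6** (Layer-wise span method)**.** Let $x_0=0$. A vector is *public* if each of its blocks is a linear combination of the messages sent so far for that layer. It is *available* to node $p$ if the combination may also use the corresponding blocks of that node's stochastic gradients. In each round of a *span method*, every node queries an available point and then compresses an available vector. The output is public. All coefficients may depend on the entire history and on independent randomness.

This class contains error feedback, EF21 and its momentum variants, NEOLITHIC and LadderEF. It allows local steps and arbitrary layer-wise learning rates.

**Theorem 7** (Lower bound)**.** *There is an absolute constant $\kappa>0$ with the following property. Fix $P\ge2$, $\zeta=0$, $\beta$, $\Delta$ and nondecreasing sequences $(c_k)$, $(\sigma_k)$, $(\varepsilon_k)$. Let $\ell$ satisfy $c_\ell\ge2$ and $\varepsilon_\ell\le\kappa\beta\Delta$. Then there is an instance of Definition 1 and Assumption 2, with deterministic compressors, on which every span method using at most $\kappa\beta\Delta\tau_\ell/\varepsilon_\ell$ rounds has*
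$$\mathbb E\|\Pi_k\nabla f(\hat x)\|^2\ge2\varepsilon_k\quad\text{for }k=1\text{ or }k=\ell.$$

Thus, for $P\ge2$, $\zeta=0$, $c_1\ge2$ and $\varepsilon_L\le\kappa\beta\Delta$, *the round complexity of span methods is $\Theta(T^*(\varepsilon))$ for every profile, noise sequence and target sequence*.

In particular, suppose $c_L\ge2$ and a span method guarantees $Ac_\ell\beta\Delta/T$ for both $\ell=1$ and $\ell=L$, with exact gradients and all large $T$. Then $A\ge\kappa\log(2+c_L/c_1)$. This interference is specific to distributed training. With one node, the step $x-S(\nabla f(x))/\beta$ already lowers $f$ by at least $\sum_\ell\|(\nabla f(x))^{(\ell)}\|^2/(2\beta c_\ell)$ in expectation.

## 6 LIMITATIONS, FUTURE WORK AND CONCLUSION

LadderEF keeps the compressors of GenComp but changes its update rule. It needs the parameters in (2), its constants are large, and we have not tested it empirically. The lower bound concerns span methods in high dimension, and its logarithmic terms use heterogeneous nodes and a worst-case sparsifier. We do not prove that the dependence on $\zeta$ is optimal. Sharper results for specific compressors, and a parameter-free version, remain open.

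Within this model, we have determined how much compressed layers must slow one another down. Each layer can converge at the rate set by its own ratio, at a logarithmic cost that cannot be removed.

## A PROOF OF CONVERGENCE OF LADDER ERROR FEEDBACK

### A.1 PRELIMINARIES

Consider one run with at least one active layer, and write $T^*=T^*(\varepsilon)$. Since $Q_\ell\ge3$, we have $\tau_\ell\ge c_\ell\ge1$. Moreover, $T^*/(\beta\Delta)\ge\tau_\ell/\varepsilon_\ell$ for every $\ell$. Hence
$$\frac{s_0}{E_0}\le\frac{5KT^*}{\beta\Delta},\qquad s_j\ge K\tau_\ell\ \text{ for every }\ell\text{ in group }j.\tag{3}$$

A stage with index $k$ at the point $x$ has *weight* $E_k$ and *error*
$$X_k=\sum_{j\le k}8^{k-j}\|(g_k-\nabla f(x))_{[j]}\|^2.$$
Fix an integer $N_0$. Let $W$ and $\Xi$ be the total weight and total error of the stages in the first $N_0$ sweeps, or in the whole run if it ends earlier. Then $W$ is bounded. We control each of $W$ and $\Xi$ by the other.

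### A.2 PROOF OF THEOREM 3

**Lemma A.1.** *We have $\mathbb E\Xi\le(\mathbb EW+\beta\Delta)/44$.*

*Proof.* Fix a nonempty group $j$ with last layer $\ell$, and write $c,\sigma,Q$ for $c_\ell,\sigma_\ell,Q_\ell$. Every layer of the group has ratio at most $c$, and the group has variance at most $\sigma^2$. From (2), (3) and $E_j\le\varepsilon_\ell<4E_j$,
$$s_j\ge Kc\log Q,\qquad\frac{\sigma^2}{Ps_j}\le\frac{4E_j}K,\qquad Q\ge2+4^j,\qquad\frac{\sigma^2}c+\zeta^2\le4QE_j.\tag{4}$$
Define
$$U=\frac1P\sum_p\|(h^p-\nabla f_p(y_j))_{[j]}\|^2.$$
Initially $U\le2\beta\Delta+\zeta^2\le2Q^2\beta\Delta$, by (4) and $E_j\le\beta\Delta$. Stages with index below $j$ do not change $U$.

Consider a stage with index $k=j+m$, where $m\ge0$. Let $\mathbb E'$ denote expectation given the history before it, and let $U$ and $y_j$ denote the values at its start. The sampling noise is centered, so before transmission
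$$\mathbb E'\frac1P\sum_p\|(a^p-h^p)_{[j]}\|^2\le2U+2\beta^2\|x-y_j\|^2+2\zeta^2+\frac{\sigma^2}{s_k}.$$
Let $R$ be the same average after transmission. By Definition 1, $\mathbb E'R$ is at most $e^{-(s_k+b)/c}$ times the right side.

If $k>j$, then $y_j=x$, because stage $j$ occurred earlier in the same sweep. If $k=j$, put $z=2^{-j}\|x-y_j\|/(\nu c)\le b/c$. Using $z^2e^{-z}\le1$ and $c\le4^js_0$, we obtain
$$e^{-b/c}\beta^2\|x-y_j\|^2\le4^j\beta^2\nu^2c^2=E_jc^2/s_0^2\le Q^2E_j.$$
Also $2\zeta^2+\sigma^2/s_k\le8QE_j\le3Q^2E_j$. In both cases, therefore,
$$\mathbb E'R\le Q^{-K4^m}(2U+5Q^2E_j).\tag{5}$$
Since $Q^{-K}\le1/8$, the new value $U^+$ satisfies
$$\mathbb E'U^+\le2\mathbb E'R+2\sigma^2/s_k\le U/2+5Q^2E_j.$$

Whether a stage is executed, and its index, are determined by the preceding history. There are at most $W/E_j$ stages with index at least $j$. Telescoping over these stages gives
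$$\mathbb E\sum U\le4Q^2\beta\Delta+10Q^2\,\mathbb EW.\tag{6}$$

By Jensen's inequality and independence across nodes, the contribution of group $j$ to $\mathbb E'X_k$ is at most
$$8^m\Big(2\mathbb E'R+\frac{2\sigma^2}{Ps_k}\Big)\le2Q^{-K}(2U+5Q^2E_j)+\frac8K2^{-m}E_k.$$
Here we used (4), (5) and $8^mQ^{-K4^m}\le Q^{-K}$.

The last terms, summed over all groups and stages, contribute at most $16\,\mathbb EW/K$. By (6), the first terms for group $j$ contribute at most $50Q^{2-K}(\beta\Delta+\mathbb EW)$. Since $Q^{2-K}\le3^{3-K}4^{-j}$, summing over $j$ yields
$$\mathbb E\Xi\le\big(16/K+67\cdot3^{3-K}\big)(\mathbb EW+\beta\Delta).$$
For $K=800$ the coefficient is below $1/44$. □

**Lemma A.2.** *On every sample path, $W\le8\beta\Delta+22\Xi$. Every point visited in these sweeps satisfies $f(x)\le f(x_0)+\Xi/\beta$.*

*Proof.* A sweep ending at stage $k$ has total weight at most $\frac43E_k$. We bound $E_k$ according to how the sweep ends.

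If it is abandoned, then $g_k$ and $g_{k-1}$ estimate the gradient at the same point. Thus, for some $j<k$,
$$E_k<8^{k-j}\|(g_k-g_{k-1})_{[j]}\|^2\le2X_k+16X_{k-1}.$$
If it moves from $x$ to $x^+$, smoothness gives
$$\beta\big(f(x^+)-f(x)\big)\le-\sqrt{E_k}\,\|(g_k)_{[k]}\|+\sqrt{E_kX_k}+E_k/2\le X_k-E_k/4.$$
This proves the second claim, and shows that $E_k\le4\beta(f(x)-f(x^+))+4X_k$.

At most $n$ sweeps end with a record, and $nE_J\le2\beta\Delta$. Adding the three cases and telescoping the function values gives $\frac34W\le6\beta\Delta+16\Xi$. □

**Proposition A.3.** *One run uses at most $425KT^*$ rounds in expectation, and its output satisfies $\mathbb E\mathcal N_\varepsilon\le35$.*

*Proof.* We use the standard inequality $\|\nabla f(x)\|^2\le2\beta(f(x)-\inf f)$. If no layer is active, it gives $\mathcal N_\varepsilon(x_0)\le2$, and no rounds are used.

Otherwise, Lemmas A.1 and A.2 imply
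$$\mathbb EW\le17\beta\Delta,\qquad\mathbb E\Xi\le\beta\Delta/2.$$
By monotone convergence as $N_0\to\infty$, these bounds hold for the entire run. Each sweep has weight at least $E_0$, so the run ends almost surely.

*Rounds.* A stage costs at most $3s_k+2^{-k}\|x-y_k\|/\nu$ rounds. The numbers $s_k$ sum to $Ws_0/E_0$. For each fixed $k$, the distances $\|x-y_k\|$ sum to at most the total length of all moves. That length is at most $W/(\beta\sqrt{E_0})=\nu Ws_0/E_0$. Since $\sum_k2^{-k}\le2$, the run costs at most $5Ws_0/E_0$ rounds. Now apply (3).

*Accuracy.* Consider a recorded point $x$, and let $X$ be the error of the final stage of its sweep. Neither of the first two rules applied in this sweep. Hence $\|(g_j)_{[j]}\|^2\le E_j$, and $\|(g_k-g_{k-1})_{[j]}\|^2\le2^{j-k}E_j$ for $k>j$. The triangle inequality gives
$$\|(g_J)_{[j]}\|^2\le(2+\sqrt2)^2E_j\le12E_j,$$
and therefore
$$\|(\nabla f(x))_{[j]}\|^2\le24E_j+2\cdot8^{j-J}X\le E_j(24+2X/E_J).$$
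For an active layer $\ell$, summing over the groups up to its own gives $\|\Pi_\ell\nabla f(x)\|^2/\varepsilon_\ell\le32+3X/E_J$. For an inactive layer, Lemma A.2 bounds this ratio by $2+2\Xi/(\beta\Delta)$.

Since $nE_J\ge\beta\Delta$, the average of $\mathcal N_\varepsilon$ over the $n$ records is at most $32+5\Xi/(\beta\Delta)$. Its expectation is at most $35$. □

*Proof of Theorem 3.* For $\lambda\ge1$, definition (2) gives
$$T^*(\lambda\varepsilon)\le T^*(\varepsilon)/\lambda,\qquad T^*(\varepsilon/\lambda)\le\lambda^2T^*(\varepsilon).\tag{7}$$
The second inequality uses $\log(\lambda Q)\le\lambda\log Q$ for $Q\ge3$.

By Proposition A.3 and Markov's inequality, each run is stopped with probability at most $1/8$. For large $i$ no layer is active, so some run finishes. The total number of rounds is at most $\sum_i8B4^{-i}\le11B$, which is $O(T^*(\varepsilon))$ by (7).

Run $i$ is reached with probability at most $8^{-i}$ and uses fresh randomness. If it finishes, its output is that of the unstopped run. Since $\mathcal N_\varepsilon\ge0$,
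$$\mathbb E\mathcal N_\varepsilon(\hat x)\le\sum_{i\ge0}8^{-i}\cdot35\cdot\frac{4^i}{70}=1.\qquad□$$

### A.3 PROOFS OF THE COROLLARIES

*Proof of Corollary 4.* Put $\eta=\beta\Delta/T$ and $t_\ell=r_\ell/\eta\ge c_\ell$. The sequence $(r_\ell)$ is nondecreasing. For the targets $\varepsilon_\ell=r_\ell$, we have $\sigma_\ell^2/(Pr_\ell)\le t_\ell$ and
$$Q_\ell\le2+\frac{t_\ell}{c_1}+\frac{Pt_\ell}{c_\ell}+\frac{\zeta^2}\eta\le\frac{t_\ell}{c_\ell}e^{\Lambda_\ell}.$$
The term containing $P$ is absent if $\sigma_L=0$. Thus $c_\ell\log Q_\ell\le t_\ell+c_\ell\Lambda_\ell\le2t_\ell$, so $T^*(r)\le3T$. Apply Theorem 3 with targets $3Cr_\ell$ and use (7). □

*Proof of Corollary 5.* Part (a) follows by splitting the gradient after layer $\ell$.

For (b), let $\tilde g$ be the gradient at the output in the rescaled variables, so that $\|\nabla f(\hat x)\|^2=\sum_k\beta_k\|\tilde g^{(k)}\|^2$. Put $\mu=\max_k\beta_kr_k$. Partition the layers by the value of $\lfloor\log_2(r_k/r_1)\rfloor$. In a class with last layer $\ell$, every $\beta_k$ is at most $2\mu/r_\ell$. By Corollary 4, the class contributes at most $6C\mu$ in expectation. There are at most $1+\log_2(r_L/r_1)$ classes. □

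## B PROOF OF THE LOWER BOUND

### B.1 PRELIMINARIES

Replacing $f_p(x)$ by $\alpha f_p(x/\lambda)$, and scaling the stochastic gradients accordingly, multiplies $\beta$ by $\alpha/\lambda^2$. It multiplies squared gradient norms, variances and $\beta\Delta$ by $\alpha^2/\lambda^2$. Our compressors will be homogeneous, so we may normalize $\beta=21$ and $\varepsilon_\ell=1/256$.

For small $\kappa$ we then have $\Delta\ge4$. Put $N=2\lfloor\Delta/4\rfloor$, which is of order $\beta\Delta/\varepsilon_\ell$. Write $c=c_\ell$, $\sigma=\sigma_\ell$ and $q=1-1/c$. Since $c\ge2$, we have $\log(1/q)\le2/c$.

**The chain.** Let $\omega(z)=\min\{|z|,\max(2-z,0)\}$ and $\Upsilon(z)=\int_0^z\omega$. Let $H$ be either $H(d)=d^2/2$ or the Huber function, defined by $H(0)=0$ and $H'(d)=\max\{-1,\min(d,1)\}$. With $z_0=1$, set
$$F(z_1,\dots,z_N)=\sum_{i=1}^N\big[H(z_{i-1}-z_i)-\Upsilon(z_i)\big].$$
Both $H'$ and $\omega$ are 1-Lipschitz and vanish at zero. Hence the sum of any subset of these $2N$ terms is 5-smooth. Since $H\ge0$ and $\Upsilon\le1$, we have $F(0)-\inf F\le N+\frac12\le\Delta$.

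**Lemma B.1.** *If $z_N=0$, then $|\partial_iF(z)|>1/8$ for some $i$.*

*Proof.* Suppose not. Put $d_k=H'(z_{k-1}-z_k)$ for $k\le N$, and $d_{N+1}=0$. Since $\partial_kF=d_{k+1}-d_k-\omega(z_k)$, we have
$$d_{k+1}\ge d_k+\omega(z_k)-1/8.$$
Let $i-1$ be the last index with $z_{i-1}\ge1/2$. Then $\omega(z_k)=|z_k|$ for $k\ge i$. Also $d_i\ge\min\{1,\frac12-z_i\}$, so $d_{i+1}\ge3/8$.

Suppose $d_{i+1},\dots,d_k\ge1/4$, where $k\le N$. Then $z_i,\dots,z_k$ decreases by at least $1/4$ at each step, so at most one of these values lies in $(-\frac18,\frac18)$. Consequently,
$$d_{k+1}\ge\frac38+\sum_{j=i+1}^k\Big(|z_j|-\frac18\Big)\ge\frac14.$$
Induction gives $d_{N+1}\ge1/4$, a contradiction. □

**Teams.** Split the nodes into teams $\mathcal A$ and $\mathcal B$ of sizes $\lfloor P/2\rfloor$ and $\lceil P/2\rceil$. Given a decomposition $f=F_{\mathcal A}+F_{\mathcal B}$, each node receives its team's function multiplied by $P$ and divided by the team size. These factors are at most $3$, and the local objectives average to $f$.

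Below, both parts are 7-smooth and have gradient norm at most $1$ at the origin. The conditions on the objectives in Assumption 2 therefore hold. Unused layers receive one idle coordinate, which stays zero.

**The compressor.** We arrange the remaining coordinates in ordered *slots*. Let $V_t$ be the span of the coordinates in the first $t$ slots. In layer $\ell$, the compressor keeps the shortest initial segment of coordinates that carries at least a $1/c$ fraction of the squared norm. All other layers use the identity. Definition 1 holds, and compression never enlarges a support.

**Lemma B.2.** *Let $v$ be a vector in layer $\ell$. If slot $t$ carries at least a $1/c$ fraction of the squared norm of $v$ in slots $t,t+1,\dots$, then $S^{(\ell)}(v)\in V_t$.*

*Proof.* The first $t$ slots then carry at least a $1/c$ fraction of $\|v\|^2$. □

For an integer $m\ge1$ and $\gamma>0$, let $\theta=\theta(m,\gamma)\in\mathbb R^m$ be the positive vector with tails $\sum_{s\ge r}\theta_s^2=\gamma^2q^{r-m}$. It satisfies
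$$\theta_m=\gamma,\qquad\|\theta\|^2=\gamma^2q^{1-m},\qquad\theta_r^2=\frac1c\sum_{s\ge r}\theta_s^2\quad(r<m).\tag{8}$$

### B.2 PROOF OF THEOREM 7

We say that an instance *requires $T_0$ rounds* if every span method using fewer than $T_0$ rounds satisfies the conclusion of Theorem 7.

**Proposition B.3** (Interference between layers)**.** *Some instance with exact gradients requires $\frac14Nc\log(3\varepsilon_\ell/\varepsilon_1)$ rounds.*

*Proof.* Put $\rho=\sqrt{\varepsilon_1/\varepsilon_\ell}\le1$. Let $m\ge1$ be the largest integer with $\rho^2q^{1-m}\le3$. Then $m\ge\frac c2\log(3/\rho^2)$. Let $\theta=\theta(m,\rho)$, and let $\theta'$ be $\theta$ with its last entry set to zero.

For $i\le N/2$, place a scalar $y_i$ in layer 1 and a vector $w_i\in\mathbb R^m$ in layer $\ell$. Let $u_i$ be the last entry of $w_i$. Each coordinate is its own slot, in the order $y_1,w_1,y_2,w_2,\dots$. With quadratic $H$, define
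$$f=F(\rho y_1,u_1,\rho y_2,u_2,\dots),\qquad F_{\mathcal A}=-\sum_iy_i\langle\theta,w_i\rangle,\qquad F_{\mathcal B}=f-F_{\mathcal A}.$$
Since $\|\theta\|\le\sqrt3$, both parts are 7-smooth. Direct differentiation gives three facts.

1. If $y_i$ and all later variables vanish, both gradients vanish after $y_i$.
2. If all variables after $w_i$ vanish, $\nabla F_{\mathcal A}$ vanishes after $w_i$, and its $w_i$ part is $-y_i\theta$.
3. If $u_i$ and all later variables vanish, $\nabla F_{\mathcal B}$ vanishes after $w_i$, and its $w_i$ part is $y_i\theta'$.

We prove by induction on $t$ that the messages of round $t$ lie in $V_t$, and that the following holds just before they are sent.

- If slot $t$ is $y_i$, all available vectors lie in $V_t$.
- If slot $t$ belongs to $w_i$, they lie in $V_{t-1}+\operatorname{span}(\theta)$ for team $\mathcal A$ and in $V_{t-1}+\operatorname{span}(\theta')$ for team $\mathcal B$. Here $\theta$ and $\theta'$ are placed in the coordinates of $w_i$.

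In the first case, everything available before the query lies in $V_{t-1}$, and fact 1 applies. In the second case, the query points lie in the stated spaces by the induction hypothesis. For team $\mathcal B$ this forces $u_i=0$. Facts 2 and 3 show that the new gradients lie in the same spaces.

In the second case, the part of an available vector in slots $t,t+1,\dots$ is thus a multiple of a tail of $\theta$ or $\theta'$. By (8) and Lemma B.2, the messages lie in $V_t$. This completes the induction.

With fewer than $N(m+1)/2$ rounds, the output has $u_{N/2}=0$. Lemma B.1 then gives either $\|\Pi_1\nabla f\|^2>\rho^2/64=4\varepsilon_1$ or $\|\Pi_\ell\nabla f\|^2>1/64=4\varepsilon_\ell$. One of these events has probability at least $1/2$. □

**Proposition B.4** (Compression of noisy gradients)**.** *If $\sigma^2\ge10^4c$, some instance requires $Nm$ rounds, where $m=\lfloor\frac c3\log\frac{\sigma^2}{9c}\rfloor\ge2$.*

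*Proof.* Take $f=F$ with Huber $H$, and place all variables in layer $\ell$. Block $i$ consists of $m-1$ auxiliary slots, each with $D=(PNm)^2$ coordinates, followed by the slot $z_i$.

The term $H(z_{i-1}-z_i)$ goes to team $\mathcal A$ for odd $i$ and to team $\mathcal B$ for even $i$. Call that team the *owner* of block $i$. The term $-\Upsilon(z_i)$ goes to the other team. Every owner node then has $|\partial_{z_i}f_p|\le3$.

Let $\theta=\theta(m,3\sqrt m)$. At a query, let $k$ be the largest index with $\partial_{z_k}f_p\ne0$. The stochastic gradient adds
$$\pm(\theta_1e_I,\dots,\theta_{m-1}e_I)$$
to the auxiliary slots of block $k$, with a fair sign and an independent uniform index $I\in\{1,\dots,D\}$. If no such $k$ exists, it adds nothing. The noise is centered, and its squared norm is at most $9mq^{1-m}\le9ce^{3m/c}\le\sigma^2$.

With probability at least $1/2$, all indices drawn in the first $Nm$ rounds are distinct. On this event, we prove by induction that the messages of round $t$ lie in $V_t$, and that all available vectors lie in $V_{im}$ after round $im$.

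Let $(i-1)m<t\le im$. The team that does not own block $i$ queries points in $V_{t-1}$, where $z_i,z_{i+1},\dots$ vanish. Its stochastic gradients therefore stay in $V_{(i-1)m}$, and its available vectors stay in $V_{t-1}$.

An owner node queries points in $V_{im}$, and its stochastic gradients stay in $V_{im}$. At most $m$ of them lie outside $V_{(i-1)m}$, and each of these carries its noise in block $i$. Let $\lambda$ be the vector of their coefficients in an available vector.

The part of that vector in slots $t,t+1,\dots$ comes only from these samples. In this part, auxiliary slot $s$ has squared norm $\theta_s^2\|\lambda\|^2$, because the indices are distinct. By Cauchy–Schwarz, slot $z_i$ has squared norm at most $9m\|\lambda\|^2=\theta_m^2\|\lambda\|^2$. Now (8) and Lemma B.2 complete the induction.

With fewer than $Nm$ rounds, the output has $z_N=0$ with probability at least $1/2$. Lemma B.1 gives $\mathbb E\|\Pi_\ell\nabla f\|^2\ge2\varepsilon_\ell$. □

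**Proposition B.5** (Sampling)**.** *Some instance requires $N\sigma^2/(2P)$ rounds.*

*Proof.* Give every node the function $F$ with Huber $H$, placed in layer $\ell$. At a query $z$, let $i-1$ be the last index with $z_{i-1}\neq0$. If $i>N$, return the exact gradient.

Otherwise, the gradient vanishes after coordinate $i$, and $|\partial_iF(z)|\le1$. Multiply that coordinate by $\xi/\pi$, where $\xi$ is Bernoulli with mean $\pi=1/(1+\sigma^2)$. The result is unbiased and has variance at most $\sigma^2$.

The largest coordinate reached by any node increases only at a query with $\xi=1$, and then by at most one. With fewer than $N\sigma^2/(2P)$ rounds, the expected number of such queries is at most $N/2$. By Markov's inequality, the output has $z_N=0$ with probability at least $1/2$. Lemma B.1 concludes the proof. □

*Proof of Theorem 7.* For $\zeta=0$, definition (2) gives
$$\tau_\ell\le\frac{256\sigma^2}P+c\log\frac{3\varepsilon_\ell}{\varepsilon_1}+c\log\Big(1+\frac{256\sigma^2}c\Big).$$
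Propositions B.5, B.3 and B.4 give instances that require, up to absolute constants, $N$ times the first, second and third term respectively. If $\sigma^2<10^4c$, Proposition B.4 is not needed, because the third term is then at most a constant times the second.

One of these instances therefore requires $\Omega(N\tau_\ell)=\Omega(\beta\Delta\tau_\ell/\varepsilon_\ell)$ rounds. Taking $\kappa$ small enough proves the theorem. □
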